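# Strategy-Private Federated Combinatorial Bandits with Constraints: Exact Regret and a Factor-Two Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing firms that buy from the same producers can learn product quality faster together, but each wants its procurement strategy to stay secret. We study federated combinatorial bandits with quality constraints in which the communication must be differentially private with respect to *all* of an agent's costs and capacities. How much of the benefit of federation survives? We determine the optimal coefficient of $\ln T$ in the regret for every $(\epsilon,\delta)$, for heterogeneous agents with overlapping sets of producers. It equals the value of a one-shot private problem of deciding who explores. Our algorithm, S-FCB, attains this value without adding noise to any observation. We then evaluate it for large federations. With finitely many types of agents, the total coefficient stays bounded as the federation grows, even when $\epsilon=\delta=0$. With uniformly random costs, federation asymptotically halves the regret. Perfect privacy achieves this factor, and no fixed $\epsilon$ improves on it.

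## 1 Introduction

Manufacturers in one market often source components from the same suppliers. A supplier's defect rate is the same for all of them, so they gain by pooling what they observe. Prices and volumes, however, are negotiated separately. They determine what a firm buys, and rivals should not learn them.

Solanki et al. [2022] model this as a federated combinatorial multi-armed bandit (CMAB) with a quality constraint. They propose to protect the *procurement strategy* rather than the rewards. They measure the gain by the *federated regret ratio* (FRR), the regret with federation divided by the regret without it. Their regret theorem concerns identical agents without privacy. They leave open both regret bounds under privacy and overlapping sets of producers.

There is also a gap between their goal and their guarantee, which hides the quantity bought in a single round. Their algorithm, P-FCB, broadcasts the quantity bought over windows of doubling length, with noise that does not keep pace with the window. A rival can therefore read off an agent's average order.

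**Our Approach and Contributions.** We require the whole conversation to be differentially private with respect to an agent's *type*, meaning all of its costs and capacities. The obstacle is that evidence is itself revealing: an agent who can vouch for a producer has presumably bought from it.

We overcome this by giving each agent a public *menu* of statistical tests. The agent reports only whether at least one of them passes. It runs the test that is cheapest for its own type first, and pays for the others only in the rare event that this test fails. The cost of the report depends on the type, but its distribution does not. Our results are as follows.

1. Every consistent private algorithm yields a one-shot private scheme for choosing menus that is asymptotically no more costly to any agent (Theorem 1, Section 4).
2. Conversely, S-FCB attains the cost of the best scheme without knowing the qualities (Theorem 2, Section 5). Together these give the exact asymptotic regret for every $(\epsilon,\delta)$.
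3. With finitely many types, the optimal FRR for $n$ agents is $\Theta(1/n)$. The constant depends on $\epsilon$ through an expectile of the exploration costs (Theorem 3, Section 6).
4. With uniformly random costs, as in the simulations of Solanki et al., the optimal FRR has the limits below (Theorem 4 and Claim 1). They do not depend on the number of producers, the capacities or the qualities.

| What is hidden | Optimal FRR as $T\to\infty$, then $n\to\infty$ |
|---|---|
| Nothing | $0$ |
| Each agent's type, for any fixed $\epsilon\ge0$ | $1/2$ |
| All of each agent's observations, for any fixed $\epsilon\ge0$ | $1$ |

## 2 Related Work

The single-agent problem is due to Deva et al. [2021]. Exact regret constants go back to Lai and Robbins [1985] and Graves and Lai [1997]; see Combes et al. [2015] for CMAB. We use their change-of-measure argument. We also use the pattern of estimating, verifying and falling back from Lattimore and Szepesvári [2017] and Dong and Ma [2023].

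*Federated MAB.* Yang et al. [2022] and Réda et al. [2022] give instance-dependent bounds for heterogeneous agents. Wang et al. [2023] show that an arm which is optimal for one agent can be explored for free on behalf of the others. Barnea et al. [2026] study strategic collaborators. These works do not address the secrecy of the agents' objectives.

*Privacy-preserving MAB.* Dubey and Pentland [2020] and Zhou and Chowdhury [2023] protect single observations. Huang et al. [2023] protect a client's entire data, and prove lower bounds in the local model. We protect the entire strategy but not the observations, and Section 6 shows that this changes the answer. To our knowledge, no regret bounds were known for this requirement.

*Private information sharing.* Our definition is distributional, in the spirit of Kifer and Machanavajjhala [2014]. At $\epsilon=\delta=0$, the transcript is a privacy-preserving signal in the sense of Strack and Yang [2024]. Liu and Rahimian [2026] study incentives for private sharing in oligopolies. Our one-shot problem lies in the local model [Kasiviswanathan et al., 2011], and at $\epsilon=0$ it resembles the distributed linear programs of Papadimitriou and Yannakakis [1993]. Evaluating a formula through a cheap certificate is a familiar idea [Charikar et al., 2002], which we use here to obtain privacy.

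## 3 Preliminaries

### 3.1 Federated Combinatorial Multi-armed Bandits

There are $m$ producers with unknown qualities $q\in(0,1)^m$, and $n$ agents. Agent $j$ can buy from a public set $M_j\subseteq[m]$, where $\bigcup_jM_j=[m]$. Vectors belonging to agent $j$ are supported on $M_j$, and $\mathbf 1_j$ is the indicator of $M_j$.

The private *type* $\theta_j=(c,\bar s)$ gives a cost $c_i\in[0,1]$ and a capacity $\bar s_i\in\{1,\dots,K\}$ for each $i\in M_j$. We write $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$. In each of $T$ rounds, the agent picks an integer *procurement vector* $0\le s\le\bar s$. It privately observes an independent Bernoulli$(q_i)$ outcome for each unit bought from producer $i$.

*Regret.* Fix public constants $\alpha\in(0,1)$ and $\rho,L>0$. The revenue of $s$ is $r(s)=\langle s,\rho q-c\rangle$, and $s$ is *feasible* if $\langle s,q-\alpha\mathbf 1\rangle\ge0$. Let $s^*$ be the feasible vector of largest revenue, with a fixed rule for ties. The regret of one round is

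$$\Delta(s)=\begin{cases}r(s^*)-r(s)&\text{if $s$ is feasible,}\\ L&\text{otherwise.}\end{cases}$$

Let $\bar\Delta$ be a uniform upper bound on $\Delta$, and let $R_j^T(\boldsymbol\theta,q)$ be the expected total regret of agent $j$.

A type is *generic* at $q$ if its procurement vectors have distinct revenues and no nonzero one meets the quality constraint with equality. For each type, this excludes finitely many hyperplanes of qualities. It replaces the separatedness assumption of Solanki et al., and no margin needs to be known. Algorithms may know $T$. An algorithm is *consistent* if $R_j^T=o(T^a)$ for all $j$ and $a>0$ whenever all the types are generic.

*Communication.* Between rounds, agents may take turns broadcasting finite bit strings, with the next speaker determined by earlier broadcasts. There is no trusted party. The transcript $Z$ has the standard product form (see, e.g., Bar-Yossef et al. [2004]):

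$$\Pr\nolimits_{\boldsymbol\theta,q}[Z=z]=\prod_k w_k(z\mid\theta_k,q).\tag{1}$$

Here $w_k$ is the probability that agent $k$ sends its messages in $z$ when fed the other messages in $z$. The same factorization holds jointly with events about each agent's own history. So, given $Z=z$, the histories are independent, and the law of agent $k$'s history depends only on $(z,\theta_k,q)$.

### 3.2 Differential Privacy for Strategies

**Definition 1 (Strategy privacy).** An algorithm is *$(\epsilon,\delta)$-private* if, for all $T$ and $q$, all profiles $\boldsymbol\theta,\boldsymbol\theta'$ that differ in one agent, and all sets $E$ of transcripts,

$$\Pr\nolimits_{\boldsymbol\theta,q}[Z\in E]\le e^\epsilon\Pr\nolimits_{\boldsymbol\theta',q}[Z\in E]+\delta.$$

By (1), this also covers the joint view of all other agents, including their purchases, even if they know $q$. The case $\epsilon=\delta=0$ is *perfect privacy*, and $\delta=1$ imposes no constraint. The definition is formally incomparable to that of Solanki et al. They alter one entry of a history, whereas we alter the parameters that generate all of it.

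## 4 Limits of Private Federated Combinatorial Bandits

We first define the one-shot problem, and then show that it bounds the regret from below.

**The Cost of Evidence.** Fix $q$ and a generic type $\theta$ of agent $j$. Let $U=\{i\in M_j:s_i^*=0\}$ be its unused producers. Each $s\ne s^*$ has a positive margin

$$g(s)=\max\{-\langle s,q-\alpha\mathbf 1\rangle,\ (r(s^*)-r(s))/\rho\}.$$

The set of *alternatives* is

$$\mathrm{Alt}(\theta)=\{q'\in(0,1)^m:\ q'=q\text{ off }U,\ \ \langle s,q'-q\rangle>g(s)\text{ for some }s\neq s^*\}.$$

We call such an $s$ a *witness*. At $q'$ it is feasible and better than $s^*$, yet buying $s^*$ cannot distinguish $q'$ from $q$.

Let $d(q')$ be the vector of Bernoulli divergences $\mathrm{kl}(q_i,q'_i)$. Collecting $x_i\ln T$ samples of each producer $i$ costs regret $\kappa_\theta(x)\ln T$, where

$$\kappa_\theta(x)=\min\Big\{\sum_sy_s\Delta(s):\ y\ge0,\ \sum_sy_s\,s\ge x\Big\}.$$

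This function is monotone, subadditive and positively homogeneous. Also $\kappa_\theta(s^*)=0$ and $\kappa_\theta(\mathbf 1_j)\le\bar\Delta$. The Graves–Lai constant of an isolated agent is

$$C(\theta)=\inf\{\kappa_\theta(x):\ x\ge0,\ \langle x,d(q')\rangle\ge1\text{ for all }q'\in\mathrm{Alt}(\theta)\},$$

which is finite by Pinsker's inequality.

**The One-shot Problem.** A *menu* for agent $k$ is a finite nonempty set $X_k$ of nonnegative vectors supported on $M_k$. It guarantees the evidence

$$f_{X_k}(q')=\min_{x\in X_k}\langle x,d(q')\rangle.$$

Given menus $X=(X_1,\dots,X_n)$, call $x$ *admissible* for agent $j$ of type $\theta$ if it dominates some element of $X_j$ and

$$\langle x,d(q')\rangle+\sum_{k\ne j}f_{X_k}(q')\ge1\quad\text{for all }q'\in\mathrm{Alt}(\theta).\tag{2}$$

Let $\Gamma_j(\theta;X)$ be the infimum of $\kappa_\theta(x)$ over admissible $x$. In words, the agent serves one item of its menu and privately buys whatever evidence it still lacks. The trivial menus $X_k=\{0\}$ give $\Gamma_j=C(\theta)$.

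**Definition 2 (Scheme).** A *scheme* is an $(\epsilon,\delta)$-private communication protocol, with no procurement, whose transcript selects one of finitely many menu profiles $X$.

Let $\lambda(j,\boldsymbol\theta)\ge0$ be finitely supported weights, such as a prior on profiles. The value of the one-shot problem, in which $q$ is known, is

$$V(q)=\inf_{\text{schemes}}\ \sum_{j,\boldsymbol\theta}\lambda(j,\boldsymbol\theta)\ \mathbb E_{\boldsymbol\theta}\,\Gamma_j(\theta_j;X).\tag{3}$$

We call $q$ *$\lambda$-generic* if every type appearing in the support of $\lambda$ is generic at $q$.

**Lower Bound.** The proof reduces to finitely many alternatives, shows that the federation must collect evidence against each, and reads menus off the transcript.

**Lemma 1.** *Let $\theta$ be generic at $q$ and let $\eta\in(0,1)$. There is a finite $F(\theta)\subseteq\mathrm{Alt}(\theta)$ such that each $q'\in\mathrm{Alt}(\theta)$ with $\|d(q')\|_\infty\le1/\eta$ has some $p\in F(\theta)$ with $d(p)\le(1+\eta)^2d(q')$. Any finite list of types generic at $q$ can be kept generic at all points of $F(\theta)$.*

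*Proof.* We may assume $q'\ge q$, since replacing $q'_i$ by $\max(q_i,q'_i)$ preserves witnesses and lowers $d$. Let $\varphi_i$ be the inverse of $t\mapsto\mathrm{kl}(q_i,q_i+t)$ on $t\ge0$. A witness satisfies $\sum_is_i\varphi_i(d_i)>g(s)$. So some $i$ with $s_i\ge1$ has $d_i\ge d_0$, where $d_0>0$ does not depend on $q'$.

By compactness, there is $c_0>0$ with $\varphi_i((1+\eta)t)-\varphi_i(t)\ge c_0$ for all $i$ and all $t\in[d_0,1/\eta]$. Choose $d_1\in(0,d_0)$ with $mK\max_i\varphi_i(d_1)\le c_0$.

Replace each coordinate of $d(q')$ below $d_1$ by $0$. Replace every other coordinate $t$ by the least integer power of $1+\eta$ that is at least $(1+\eta)t$. The witness sum gains at least $c_0$ and loses at most $c_0$. The new vector is therefore $d(p)$ for an alternative $p\ge q$. It is at most $(1+\eta)^2d(q')$, and it ranges over a finite set.

Finally, move each $p$ slightly towards $q$. It remains an alternative and $d(p)$ decreases. The segment meets each excluded hyperplane at most once, so we can avoid them all. ∎

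Let $N_k$ be the sum of agent $k$'s procurement vectors over all rounds.

**Lemma 2.** *Let $p\in\mathrm{Alt}(\theta_j)$, with all types in $\boldsymbol\theta$ generic at both $q$ and $p$. For any consistent algorithm and $\eta\in(0,1)$,*

$$\Pr\nolimits_{\boldsymbol\theta,q}\Big[\sum_k\langle N_k,d(p)\rangle\ge(1-\eta)\ln T\Big]\to1.$$

*Proof.* Let $E$ be the event that agent $j$ buys its $q$-optimal vector in at least $T/2$ rounds. Consistency gives $\Pr_q[E]\to1$ and $\Pr_p[E]\le T^{-1+o(1)}$. Let $\Lambda$ be the log-likelihood ratio of $q$ to $p$ over all observed outcomes. Then

$$\Pr\nolimits_q[E,\ \Lambda\le(1-\eta/2)\ln T]\le T^{1-\eta/2}\Pr\nolimits_p[E]\to0.$$

Apply the strong law of large numbers to the outcomes of each agent–producer pair. This gives $\Lambda\le(1+\eta/4)\sum_k\langle N_k,d(p)\rangle+W$, where $W$ is almost surely finite and its law does not depend on $T$. The claim follows. ∎

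**Theorem 1.** *Fix a consistent $(\epsilon,\delta)$-private algorithm, qualities $q$, and finite sets $\Theta_1,\dots,\Theta_n$ of generic types. For every $\zeta>0$ and all large $T$, there is a scheme with*

$$\mathbb E_{\boldsymbol\theta}\,\Gamma_j(\theta_j;X)\le(1+\zeta)\frac{R_j^T(\boldsymbol\theta,q)}{\ln T}+\zeta\qquad\text{for all $j$ and all }\boldsymbol\theta\in\prod_k\Theta_k.$$

*In particular, $\liminf_T\sum\lambda(j,\boldsymbol\theta)R_j^T(\boldsymbol\theta,q)/\ln T\ge V(q)$ at every $\lambda$-generic $q$.*

*Proof.* Knowing $q$, the agents simulate the algorithm with horizon $T$, each drawing its own outcomes. A type outside $\Theta_k$ imitates a fixed member of $\Theta_k$. This protocol is $(\epsilon,\delta)$-private. It remains to map its transcripts to menus.

Fix small $\eta,\tau>0$ and take the sets $F(\theta)$ from Lemma 1. Put $\beta=(1+\eta)^2/(1-\eta)$. Choose $B$ so that $Bd_i(p)\ge1$ whenever $p$ lies in one of these sets and $d_i(p)>0$.

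*Evidence given the transcript.* By (1), the vector $x_k(z,\theta_k)=\mathbb E[N_k\mid Z=z]/\ln T$ does not depend on the other types. Apply Lemma 2 with $\eta/2$. The conditional probability of its event given $Z$ tends to one in mean. Hence, under $\boldsymbol\theta$, with probability $1-o(1)$,

$$\sum_k\langle x_k(Z,\theta_k),d(p)\rangle\ge1-\eta\quad\text{for all $j$ and all }p\in F(\theta_j).\tag{4}$$

Capping every coordinate at $B$ preserves (4).

*Plausible types.* Call $\theta\in\Theta_k$ *plausible* at $z$ if $w_k(z\mid\theta,q)\ge\tau\max_{\theta'\in\Theta_k}w_k(z\mid\theta',q)$. Summing (1) over $z$ shows that agent $k$'s true type is implausible with probability at most $\tau|\Theta_k|$.

Call $z$ *bad* if (4) fails for some profile $\boldsymbol\theta'$ of plausible types. For such a profile, $\Pr_{\boldsymbol\theta}[z]\le\tau^{-n}\Pr_{\boldsymbol\theta'}[z]$ for every $\boldsymbol\theta$. So the bad transcripts have probability $o(1)$ under every profile. To keep the number of outputs finite, also declare bad all transcripts outside a finite set that has probability at least $1-1/T$ under every profile.

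*The menus.* At a bad transcript, output the trivial menus. Otherwise output

$$X_k=\{\beta\,(x_k(z,\theta)\wedge B):\ \theta\in\Theta_k\text{ plausible at }z\}.$$

Suppose $z$ is not bad and $\theta_j$ is plausible. We check that $x=\beta(x_j(z,\theta_j)\wedge B)+\eta\mathbf 1_j$ is admissible. If $\|d(q')\|_\infty>1/\eta$, the term $\eta\mathbf 1_j$ alone gives (2). Otherwise, take the point $p$ from Lemma 1, and for each $k\neq j$ take a plausible type attaining $f_{X_k}(q')$. By (4) for this profile, the left side of (2) is at least $\beta(1+\eta)^{-2}(1-\eta)=1$. Thus

$$\Gamma_j\le\beta\kappa_{\theta_j}(x_j(z,\theta_j))+\eta\bar\Delta.$$

In the definition of $\kappa$, take $y_s\ln T$ to be the expected number of plays of $s$ given $z$. This shows that $\kappa_{\theta_j}(x_j(z,\theta_j))\ln T$ is at most agent $j$'s expected regret given $z$.

In all remaining cases, $\Gamma_j\le\beta B\bar\Delta+C(\theta_j)$. Altogether,

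$$\mathbb E_{\boldsymbol\theta}\Gamma_j\le\beta R_j^T/\ln T+\eta\bar\Delta+(\tau|\Theta_j|+o(1))(\beta B\bar\Delta+C(\theta_j)).$$

Choose $\eta$ small, then $\tau$ small, then $T$ large. ∎

## 5 S-FCB: Strategy-private Federated Combinatorial Bandit

*Section Outline:* We first show that privatizing all observations removes the benefit of federation. We then present S-FCB, prove its privacy, and match Theorem 1.

### 5.1 Hiding the Observations Does Not Work

The direct way to hide a whole strategy is to hide the agent's whole data set.

**Claim 1.** *Suppose each agent's messages are $(\epsilon,0)$-differentially private with respect to all of its outcomes. If the algorithm is consistent, then $\liminf_TR_j^T/\ln T\ge C(\theta_j)$ at every generic profile.*

*Proof.* Averaging over outcomes gives $w_k(z\mid\theta_k,p)\ge e^{-\epsilon}w_k(z\mid\theta_k,q)$ for all $p$. In the proof of Lemma 2, replace $\Pr_p$ by the law in which only agent $j$'s outcomes follow $p$. By (1), this raises the probability of $E$ by a factor of at most $e^{n\epsilon}$. The lemma therefore holds with only the term $k=j$.

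So for large $T$, the vector $x=\mathbb EN_j/\ln T$ satisfies $\langle x,d(p)\rangle\ge1-\eta$ on $F(\theta_j)$. As in Theorem 1, $\beta x+\eta\mathbf 1_j$ is admissible for the trivial menus. Hence $C(\theta_j)\le\beta R_j^T/\ln T+\eta\bar\Delta$. Let $\eta\to0$. ∎

### 5.2 S-FCB: Algorithm

Write $\ell=\ln T$, $t_0=\lceil\sqrt\ell\,\rceil$ and $\xi=\ell^{-1/8}$. The agents will have only an estimate $p\in[0,1]^m$ of $q$, so we use the cautious divergence

$$d_i^T(p,q')=\min\{\mathrm{kl}(t,q_i'):\ t\in[0,1],\ |t-p_i|\le\xi\}.$$

Let $\hat s$ be the optimal vector of type $\theta$ at $p$. Define $\Gamma_j^T(\theta;X,p)$ as the minimum of $\kappa_\theta(x)$, computed at $p$, over vectors $x$ with entries at most $\sqrt\ell$ that dominate an element of $X_j$ and satisfy

$$\langle x,d^T(p,q')\rangle+\sum_{k\ne j}\min_{x'\in X_k}\langle x',d^T(p,q')\rangle\ge1\tag{5}$$

for every $q'\in(0,1)^m$ at which $\hat s$ has positive regret. The value is $\infty$ if no such $x$ exists.

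Call a scheme *small* if its menus always have entries at most $\sqrt\ell$ and satisfy $\prod_k|X_k|\le\sqrt\ell$. The algorithm takes as a parameter a rule assigning a small scheme $\mathcal S_T(p)$ to each $p$.

**Tests.** In the audit phase below, regard agent $j$'s outcomes from each producer as being read in order from a fresh i.i.d. table. We say $\mathrm{Test}_j(x)$ *passes* if, for every $i\in M_j$, the first $\lceil x_i\ell\rceil+t_0$ entries for producer $i$ have mean within $\xi$ of the public estimate $\hat q_i$.

> **Algorithm 1: S-FCB (agent $j$)**
>
> 1. **Survey.** Buy $\mathbf 1_j$ for $t_0$ rounds and broadcast the outcomes. Let $\hat q$ be the pooled means.
> 2. **Coordinate.** Run $\mathcal S_T(\hat q)$ with the other agents to obtain menus $X$.
> 3. **Plan privately.** Let $x$ attain $\Gamma_j^T(\theta_j;X,\hat q)$, and pick $x^\circ\in X_j$ with $x^\circ\le x$. If the value is $\infty$, take any $x=x^\circ\in X_j$. Let $y$ attain $\kappa_{\theta_j}(x)$ at $\hat q$, with $\sum_sy_s$ as small as possible.
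> 4. **Audit, for exactly $\lceil\ell^2\rceil$ rounds.** Buy each $s$ for $\lceil y_s\ell\rceil$ rounds and $\mathbf 1_j$ for $t_0$ rounds. If $\mathrm{Test}_j(x^\circ)$ fails, buy $\mathbf 1_j$ for $\lceil\ell^{3/2}\rceil$ more rounds. Buy $\hat s$ in the remaining rounds.
> 5. **Report.** Broadcast $b_j=1$ if $\mathrm{Test}_j(x')$ passes for some $x'\in X_j$, and $b_j=0$ otherwise.
> 6. **Exploit.** If $\Gamma_j^T<\infty$, $\mathrm{Test}_j(x)$ passes and all reported bits are $1$, *commit* to $\hat s$. Otherwise *fall back*: buy $\mathbf 1_j$ for $\lceil\ell^2\rceil$ rounds, then keep buying the optimal vector for the means of those rounds.

The bit in Step 5 can always be computed. Either the agent's chosen test passes, or Step 4 reveals enough entries to evaluate the whole menu.

By the minimality of $y$, every $s$ with $y_s>0$ contains a producer whose covering constraint is tight. Hence $\sum_sy_s\le\|x\|_1\le m\sqrt\ell$. All steps therefore fit in their allotted rounds once $T$ exceeds a constant depending on $m$ and $K$. For smaller $T$, the agents stay silent.

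### 5.3 S-FCB: Privacy and Regret Guarantees

**Lemma 3.** *For any rule $\mathcal S_T$, S-FCB is $(\epsilon,\delta)$-private. At every generic profile, $R_j^T=O(\ell^2)$ and*

$$R_j^T\le(1+o(1))\,\ell\ \mathbb E\big[\Gamma_j^T(\theta_j;X,\hat q);\ \|\hat q-q\|_\infty\le\xi/2\big]+o(\ell).$$

*Proof.* The survey does not depend on the types, and given the survey, Step 2 is $(\epsilon,\delta)$-private. Given both, $b_j$ is the same function of agent $j$'s table for every type, and it is sent at a fixed time. The reports are thus randomized post-processing, which proves privacy.

For regret, condition on $\hat q$ and $X$, and suppose $\hat s$ has positive regret at the true $q$. By Chernoff's bound, $\mathrm{Test}_k(x')$ passes with probability at most $\exp(-\ell\langle x',d^T(\hat q,q)\rangle)$. For agent $j$ to commit, its own test and one test from every other menu must pass. The tables are independent, so (5) and a union bound show that this has probability at most $\sqrt\ell/T$. Wrong commitments therefore cost $O(\sqrt\ell)$.

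Since $s^*$ is locally constant in $q$, the fallback selects a wrong vector with probability $e^{-\Omega(\ell^2)}$. All remaining regret is incurred in $O(\ell^2)$ rounds. This proves the first bound.

By Hoeffding's inequality, $\|\hat q-q\|_\infty>\xi/2$ has probability at most $2me^{-\ell^{1/4}/2}=o(\ell^{-2})$. Given a closer estimate, any one test fails with at most that probability. So, outside an event contributing $o(1)$ regret, every agent's chosen test passes and so does $\mathrm{Test}_j(x)$. If $\Gamma_j^T$ is finite, agent $j$ then pays $\ell\sum_sy_s\Delta(s)+O(\sqrt\ell)$. By genericity, $\hat s=s^*$, and the regrets of the other vectors at $\hat q$ and at $q$ agree up to a factor $1+o(1)$. This gives the second bound. ∎

**Lemma 4.** *Let $\theta$ be generic at $q$, let $p_T\to q$, and fix $X$ and $\beta>1$. Then $\limsup_T\Gamma_j^T(\theta;\beta X,p_T)\le\beta\,\Gamma_j(\theta;X)$.*

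*Proof.* Take an admissible $x$ and $\gamma>0$, and put $x^B=\beta x+\gamma\mathbf 1_j+Bs^*$. For fixed $B$, its cost at $p_T$ is at most $\beta\kappa_\theta(x)+\gamma\bar\Delta+o(1)$, and its entries are eventually below $\sqrt\ell$. It suffices to find $B$ such that $x^B$ satisfies (5), with menus $\beta X$, for all large $T$.

Suppose there is none. Then there are $B\to\infty$, $T_B\to\infty$ and points $q^B$ violating (5). We may assume $q^B=p_{T_B}$ off $M_j$, since this lowers the left side and does not affect agent $j$'s regret. Pass to a subsequence with $q^B\to q'\in[0,1]^m$. Then $d_i^{T_B}(p_{T_B},q^B)\to\mathrm{kl}(q_i,q_i')$ in $[0,\infty]$.

The term $Bs^*$ forces $q'=q$ on the support of $s^*$. The term $\gamma\mathbf 1_j$ forces $q'\in(0,1)^m$. Moreover, the left side of (2) at $q'$ is at most $1/\beta$.

For large $B$, we have $\hat s=s^*$, and $s^*$ is feasible at $q^B$. Its positive regret is thus due to a better feasible vector $s$, which we may fix along a subsequence. In the limit, $\langle s,q'-q\rangle\ge g(s)>0$. So $q+(1+t)(q'-q)\in\mathrm{Alt}(\theta)$ for small $t>0$. Letting $t\to0$ in (2) shows that its left side at $q'$ is at least $1$, a contradiction. ∎

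**Theorem 2.** *For every $\epsilon$, $\delta$ and $\lambda$, there is a rule $\mathcal S_T$ for which S-FCB is consistent and $(\epsilon,\delta)$-private, and at every $\lambda$-generic $q$,*

$$\lim_{T\to\infty}\frac1{\ln T}\sum_{j,\boldsymbol\theta}\lambda(j,\boldsymbol\theta)\,R_j^T(\boldsymbol\theta,q)=V(q).$$

*Proof.* Let $\mathcal S_T(p)$ minimize $\sum\lambda(j,\boldsymbol\theta)\,\mathbb E_{\boldsymbol\theta}\Gamma_j^T(\theta_j;X,p)$ over small schemes, to within $1/\ell$. Lemma 3 gives privacy and consistency.

Take any scheme and scale its menus by $\beta>1$. The result is small for large $T$. Apply Lemma 4 to each of its finitely many outputs. This shows that the minimized sum is at most $\beta$ times the scheme's value in (3), plus $o(1)$, uniformly over $\|p-q\|_\infty\le\xi/2$.

The law of $\hat q$ is the same for all profiles. Summing Lemma 3 with weights $\lambda$ therefore bounds the upper limit by $\beta$ times that value. Take the infimum over schemes and $\beta$. Theorem 1 supplies the matching lower limit. ∎

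## 6 Results for the Federated Regret Ratio

### 6.1 Setup

Theorems 1 and 2 with $n=1$ confirm that an isolated agent has optimal constant $C(\theta)$. We measure against this best non-federated baseline:

$$\mathcal R(\boldsymbol\theta)=\limsup_{T\to\infty}\frac{\sum_jR_j^T(\boldsymbol\theta,q)}{\ln T},\qquad \mathrm{FRR}=\frac{\mathcal R(\boldsymbol\theta)}{\sum_jC(\theta_j)}.$$

Throughout this section, $q$ is fixed, every $M_j=[m]$, and the types are i.i.d.

### 6.2 Finitely Many Types

Let $\delta=0$. Draw types from a distribution $\mu$ with finite support $\Theta$, all generic at $q$. Let $V_n$ be the value (3) for the weights $\lambda(j,\boldsymbol\theta)=\prod_k\mu(\theta_k)$. Define the *price* of a menu $Y$ by

$$P_\epsilon(Y)=\min_{w\in[1,e^\epsilon]^\Theta}\frac{\sum_\theta\mu(\theta)w(\theta)\min_{x\in Y}\kappa_\theta(x)}{\sum_\theta\mu(\theta)w(\theta)}.$$

This is the expectile [Newey and Powell, 1987], at level $1/(1+e^\epsilon)$, of the cost of serving $Y$. It moves from the mean cost at $\epsilon=0$ to the least cost as $\epsilon\to\infty$.

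**Theorem 3.** *As $n\to\infty$, $V_n$ converges to*

$$V_\infty=\inf\Big\{\sum_rP_\epsilon(Y_r):\ \sum_rf_{Y_r}\ge1\text{ on }\bigcup_{\theta\in\Theta}\mathrm{Alt}(\theta)\Big\},$$

*where the infimum is over finite families of menus. Also $e^{-\epsilon}\,\mathbb EC(\theta)\le V_\infty<\infty$. If $\mathbb EC(\theta)>0$, the optimal ratio of expected regrets, $V_n/(n\,\mathbb EC(\theta))$, is therefore $\Theta(1/n)$.*

*Proof. Upper bound.* Each agent reports a set $S\subseteq\Theta$ with probability proportional to $w_S(\theta)$, which is $e^\epsilon$ for $\theta\in S$ and $1$ otherwise. This is a staircase mechanism [Kairouz et al., 2016]. It is $(\epsilon,0)$-private because the normalizer does not depend on $\theta$. Types outside $\Theta$ imitate a fixed member. Given the report $S$, the posterior on the type is proportional to $\mu w_S$.

Fix a feasible family. Each price is attained at a vertex $w_S$, since it minimizes a linear-fractional function. With probability $1-e^{-\Omega(n)}$, we can give the menus $Y_r$ to distinct agents whose reports attain their prices, and $\{0\}$ to everyone else. Every item of every menu is then admissible, so the conditional expected cost is $\sum_rP_\epsilon(Y_r)$. Otherwise use the trivial menus, at cost $O(n)$.

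*Lower bound.* Fix a scheme and condition on its transcript. By (1) and privacy, each posterior is proportional to $\mu w$ for some $w\in[1,e^\epsilon]^\Theta$. So agent $k$'s conditional expected cost is at least $P_\epsilon(X_k)$. Let $G$ be the sum of these conditional costs.

Some agent $j$ has conditional cost at most $G/n$, so $\Gamma_j(\theta;X)=O(G/n)$ for every $\theta\in\Theta$. For each producer $i$ unused by $\theta$, we have $x_i=O(\kappa_\theta(x))$. By (2), replacing $X_j$ with $\{t\mathbf 1\}$ for some $t=O(G/n)$ gives a feasible family. Hence $V_\infty\le G+t\bar\Delta=(1+O(1/n))G$. Now average over transcripts.

*Size of $V_\infty$.* The single menu $\{t\mathbf 1\}$ is feasible for large $t$. In any feasible family, the items cheapest for $\theta$ sum to a vector satisfying the constraints of $C(\theta)$. Each price is at least $e^{-\epsilon}$ times the mean cost, which gives the lower estimate. ∎

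### 6.3 Uniformly Random Costs

Now let $c$ be uniform on $[0,1]^m$, and let $\bar s$ be independent of $c$ with any distribution. Assume $\alpha<\max_iq_i<1/\rho$, so that some purchase is feasible and every producer can be overpriced. Assume also that no nonzero $s\in\{0,\dots,K\}^m$ meets the quality constraint with equality. Types are then almost surely generic.

**Theorem 4.** *The following hold as $n\to\infty$, with probabilities taken over the types.*

*(a) S-FCB with the fixed menus $X_j=\{\mathbf 1\}$ is perfectly private and has $\mathrm{FRR}\le\frac12+o_P(1)$.*

*(b) Fix $\epsilon<\infty$ and let $\delta=o(1/n)$. Every sequence of consistent $(\epsilon,\delta)$-private algorithms has $\limsup_n\Pr[\mathrm{FRR}\le\frac12-\eta]<1$ for each $\eta>0$.*

*(c) Without privacy, $\mathrm{FRR}=o_P(1)$ is achievable.*

The idea is that regret comes from agents who are nearly indifferent between two vectors. Their gaps range from $1$ down to about $1/n$, and every dyadic scale contributes equally. Under privacy, the federation can afford about $n\ln T$ shared samples. These settle the gaps above $n^{-1/2}$, which make up half of the scales.

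To make this precise, define the cost remaining when $h\ln T$ samples of every producer are free:

$$C_h(\theta)=\inf\{\kappa_\theta(x):\ x\ge0,\ \langle x+h\mathbf 1,d(q')\rangle\ge1\text{ on }\mathrm{Alt}(\theta)\}.$$

Let $s^*+\omega$ be the second-best feasible vector and $u$ its regret. Let $v$ be the minimum of $1$ and the regrets of the feasible vectors off the line $s^*+\mathbb R\omega$. Put

$$J=\{i\in U:\omega_i>0\},\qquad a=2\rho^2\sum_{i\in J}\omega_iq_i(1-q_i).$$

Constants below do not depend on $\theta$, $h$ or $n$.

**Lemma 5.** *There is a constant $A$ such that $C_h=0$ whenever $hu^2\ge A$, and for all $h\ge0$,*

$$a/u-A/v-hu\ \le\ C_h\ \le\ a/u+A/v.$$

*Proof.* Feasible vectors have $g(s)=\Delta(s)/\rho$, and infeasible ones have $g(s)=\Omega(1)$. If $s$ is a witness for $q'$, then Pinsker's inequality and Cauchy–Schwarz give

$$\langle s,d(q')\rangle\ge2g(s)^2/(mK).\tag{6}$$

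Thus $\langle\mathbf 1,d(q')\rangle=\Omega(u^2)$, which proves the first statement.

Feasible vectors on the line, other than $s^*$, have the form $s^*+t\omega$ with $t\ge1$ and regret $tu$. They all witness the same alternatives, namely those with $\sum_{i\in J}\omega_i(q_i'-q_i)>u/\rho$. Let $I$ be the infimum of $\sum_{i\in J}\omega_id_i(q')$ over these alternatives, with $\inf\emptyset=\infty$. We claim that

$$u/I=a/u+O(1).\tag{7}$$

This is trivial if $J$ is empty. It follows from (6) if $u$ is bounded away from zero. For small $u$, we have $I=O(u^2)$, so by Pinsker's inequality only shifts of size $O(u)$ matter. For these,

$$d_i=(1+O(u))\frac{(q'_i-q_i)^2}{2q_i(1-q_i)}.$$

Cauchy–Schwarz, with its equality case, gives $I=(1+O(u))u^2/a$, proving (7).

For the upper bound, put weight $1/I$ on $s^*+\omega$, at cost $u/I$. Put weight $mK/(2g(s)^2)$ on each $s$ that is infeasible or off the line. By (6), this handles all remaining alternatives. The infeasible vectors cost $O(1)$ and the feasible ones cost $O(1/v)$.

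The lower bound is trivial, for large $A$, if $J$ is empty or $Ku>\min(v,L)$. Otherwise, every $s$ satisfies $s_i\le\omega_i\Delta(s)/u$ for $i\in J$. Indeed, feasible vectors on the line give equality, and all others have $\Delta(s)\ge Ku$. Hence $x_i+h\le(\kappa_\theta(x)/u+h)\,\omega_i$ on $J$. The alternatives that differ from $q$ only on $J$ now force $\kappa_\theta(x)\ge u/I-hu$. Apply (7). ∎

**Lemma 6.** *There is $\psi_0>0$ such that, with $Q_n=\psi_0n\ln n$ and any $h=n^{1+o(1)}$,*

$$\sum_jC(\theta_j)=(1+o_P(1))\,Q_n,\qquad\sum_jC_h(\theta_j)=(\tfrac12+o_P(1))\,Q_n.$$

*Proof.* If $v<t\le1$, then two linearly independent vectors in $\{-K,\dots,K\}^m$ have inner products with $\rho q-c$ smaller than $t$ in absolute value. So $\Pr[v<t]=O(t^2)$ and $\mathbb E[1/v]<\infty$. Hence $\sum_j1/v_j=O_P(n)$.

For fixed $(\bar s,s^*,\omega)$, the corresponding costs form a polytope. On it, $a$ is constant and $u$ is a nonconstant affine function. Volumes of parallel sections of a polytope are bounded and piecewise polynomial. So $u$ has a bounded density, and the measure $\mathbb E[a;\,u\in dt]$ has a bounded density with a limit $\psi_0$ as $t\downarrow0$.

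To see that $\psi_0>0$, pick $i$ with $q_i>\alpha$. Let $c_i$ be slightly above $\rho q_i$, and let $c_{i'}\ge(1+\rho q_{i'})/2$ for all $i'\ne i$. Then $s^*=0$, $\omega$ is the $i$th unit vector, $u=c_i-\rho q_i$ and $a>0$.

It follows that $\mathbb E[a/u;\,u>t]=(\psi_0+o(1))\ln(1/t)$ as $t\downarrow0$. With probability $1-o(1)$, every $u_j$ exceeds $1/(n\ln n)$. After truncating at this level, the sums below have variance $O(n^2\ln n)=o(Q_n^2)$. Chebyshev's inequality gives

$$\sum_j\frac{a_j}{u_j}=(1+o_P(1))Q_n,\qquad\sum_{j:\,u_j\le t_n}\frac{a_j}{u_j}=(\tfrac12+o_P(1))Q_n$$

for any $t_n=n^{-1/2+o(1)}$.

Lemma 5 with $h=0$ now gives the first claim. For the second, use $t_n=\sqrt{A/h}$ for the upper bound and $t_n=h^{-1/2}$ for the lower bound. In the latter, the terms $hu_j$ sum to $O_P(n)$, because $\mathbb E[hu;\,u\le h^{-1/2}]=O(1)$. ∎

*Proof of Theorem 4.* **(a)** Fixed menus form a perfectly private scheme. For $\beta\in(1,2]$, the menus $\{\mathbf 1/\beta\}$ give $\Gamma_j\le\bar\Delta+C_{n/2}(\theta_j)$. Apply Lemmas 3 and 4 and let $\beta\downarrow1$. This yields $\mathcal R\le n\bar\Delta+\sum_jC_{n/2}(\theta_j)$, and Lemma 6 completes the proof.

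**(b)** Call a type *idle* if $c_i\ge(1+\rho q_i)/2$ for all $i$. This has some probability $\pi\in(0,1)$. An idle type has $s^*=0$ and $\kappa_\theta(x)\ge\kappa_0\|x\|_\infty$ for a constant $\kappa_0>0$.

Generate each agent's type in two steps. First draw one idle and one non-idle candidate from the conditional distributions. Then select the idle one with probability $\pi$. Condition on all $2n$ candidates. Theorem 1 gives a scheme whose total cost $G=\sum_j\Gamma_j$ satisfies

$$\mathbb E_{\boldsymbol\theta}G\le(1+1/n)\,\mathcal R(\boldsymbol\theta)+1\tag{8}$$

for each of the $2^n$ profiles.

Put $h_k=\min_{x\in X_k}\|x\|_\infty$, $H=\sum_kh_k$ and $h=n\ln^2n$. We consider the cases of little and much shared evidence separately.

*Case $H\le h$.* Since $f_{X_k}\le h_k\langle\mathbf 1,d\rangle$, we have $G\ge\sum_jC_h(\theta_j)$.

*Case $H>h$.* Let $E_k$ be the set of transcripts whose factor $w_k$ for the non-idle candidate exceeds $2e^\epsilon$ times that for the idle one. Privacy gives $\Pr[E_k\mid\text{non-idle}]\le\frac12\Pr[E_k\mid\text{non-idle}]+\delta$. The probability under the idle candidate is no larger. So $\bigcup_kE_k$ has probability at most $2n\delta$.

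Given a transcript outside this union, each agent is idle with probability at least $2\sigma$, where $\sigma=\pi/(4e^\epsilon)$. The share of $H$ held by idle agents lies in $[0,1]$ and has mean at least $2\sigma$. It is therefore at least $\sigma$ with probability at least $\sigma$. In that event, $G\ge\kappa_0\sigma h\ge Q_n/\sigma$ for large $n$.

Let $\Phi(t)=\min(t,1/\sigma)$. The two cases give

$$\mathbb E\,\Phi(G/Q_n)\ge\tfrac12\Pr[H\le h]+\Pr[H>h]-\mathbb E\Big(\tfrac12-\frac{\sum_jC_h(\theta_j)}{Q_n}\Big)_+-2n\delta.$$

The first two terms sum to at least $\frac12$. Since $\Phi$ is concave and nondecreasing, Jensen's inequality and (8) let us replace $G$ by $\mathcal R$, with an error that is $o(1)$ uniformly in the candidates. Averaging over the candidates and using Lemma 6, we obtain

$$\mathbb E\,\Phi(\mathcal R/Q_n)\ge\tfrac12-o(1).$$

For $0<\eta\le\frac12$, Lemma 6 also bounds the left side by $\frac12-\eta+\sigma^{-1}\Pr[\mathrm{FRR}>\frac12-\eta]+o(1)$. So this probability is at least $\sigma\eta-o(1)$.

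**(c)** Each agent announces the support of $\hat s$. Its menu is the single vector equal to $n^3$ on that support, which costs it nothing.

Suppose producer $i$ occurs in a feasible vector for some capacity vector of positive probability. With those capacities, a type uses $i$ whenever its profitable producers are exactly $i$ and those of quality above $\alpha$. Such types have positive probability. So, with probability $1-o(1)$, every such producer is announced by some agent, and every $u_j$ exceeds $1/(n\ln n)$.

By (6), half of the menus' evidence then handles all alternatives with feasible witnesses. The other alternatives cost $O(1)$ per agent, as in Lemma 5. Lemmas 3 and 4 with $\beta=2$ give $\mathcal R=O(n)=o(Q_n)$. ∎

## 7 Conclusion and Future Work

We determined the exact asymptotic regret of federated CMAB with quality constraints when every agent's costs and capacities must stay private. Sharing evidence consumes no privacy budget. The budget is needed only to decide who should collect that evidence. With finitely many types, a linear speedup survives perfect privacy. With uniformly random costs, the best gain is a factor of two.

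Our results let $T$ grow before $n$, so they do not cover federations that are large relative to $\ln T$. We do not claim that the optimal scheme or the private plans can be computed efficiently. We also assume that agents follow the protocol and that the sets $M_j$ are public. Finite-time bounds, efficient menus and incentives for honest audits remain open.
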